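\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Yhat}{\hat{\mathcal{Y}}}
\newcommand{\x}{\bm{x}}
\newcommand{\hb}{\bm{h}}
\newcommand{\mb}{\bm{m}}
\newcommand{\Ub}{\bm{U}}
\newcommand{\Wb}{\bm{W}}
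\newcommand{\Gb}{\bm{G}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\rhb}{\bm{\rho}}
\newcommand{\mub}{\bm{\mu}}
\newcommand{\nub}{\bm{\nu}}
\newcommand{\pib}{\bm{\pi}}
\newcommand{\elr}{\bm{\ell}^{\bm{\rho}}}

\title{A Short Proof of the ``Small-Surrogate-Loss + Path-Length'' Bound\\ for Online Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online structured prediction, a learner is judged by a discrete target loss but trains on a convex surrogate. Sakaue, Bao, and Cao (2025) showed that online gradient descent keeps the cumulative expected target loss below $F_T+O(1+P_T)$, where $F_T$ and $P_T$ are the surrogate loss and the path length of an arbitrary comparator sequence. Their argument passes through a dynamic regret bound and, for general target losses, through five imported results of convex analysis. We give a self-contained proof of both forms of their theorem, with the same algorithms, learning rates, and constants. It rests on two observations. First, a single bounded Lipschitz potential pays for the excess target loss in every round, even when the learning rate drops. Second, the \emph{convolutional Fenchel--Young loss} is governed by two nonnegative functions with a common zero, so its value and gradient can be read off from one inequality. The proof also caps the charge for each comparator move, and the capped bound is attained with equality.
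\end{abstract}

\section{Introduction}\label{sec:intro}
Many prediction tasks ask for a discrete object, such as a class, a set of tags, or a ranking. In the online version of such a task, the learner sees an input $\x_t$, outputs a prediction $\hat y_t$, and then pays a target loss $\ell(\hat y_t,y_t)$ against the true label $y_t$. Because $\ell$ is hard to optimize directly, the learner maintains a linear estimator $\Wb_t$, trains it on a convex surrogate loss $L(\Wb_t\x_t,y_t)$, and \emph{decodes} the score $\Wb_t\x_t$ into a random prediction.

When the data change over time, the natural benchmark is a sequence of estimators $\Ub_1,\dots,\Ub_T$. Its fit and its movement are measured by
\[
  F_T=\sum_{t=1}^T L(\Ub_t\x_t,y_t)
  \qquad\text{and}\qquad
  P_T=\sum_{t=2}^T\norm{\Ub_t-\Ub_{t-1}}.
\]
\citet{SBC} proved that online gradient descent (OGD) on a domain of diameter $D$ satisfies
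\begin{equation}\label{eq:goal}
  \sum_{t=1}^T\E_{\hat y_t}[\ell(\hat y_t,y_t)]\le F_T+\frac{D}{\eta}\Bigl(\frac D2+P_T\Bigr),
\end{equation}
where $\eta>0$ is a constant determined by the losses. They call this a ``small-surrogate-loss + path-length'' bound. It holds for a whole range of non-increasing, data-dependent learning rates, and it comes in two forms. Their Theorem~3.4 assumes a decoder with a \emph{surrogate gap}. Their Theorem~4.5 handles every discrete target loss by means of the convolutional Fenchel--Young loss of \citet{Cao}.

The original proof has several layers. It first bounds the dynamic regret for the surrogate losses, splitting the sum and applying summation by parts, and then cancels the learner's own surrogate loss. The second form needs two further lemmas. These import a formula for the conjugate of a sum, a differentiability result, an envelope theorem, Danskin's theorem, and a quadratic lower bound for Fenchel--Young losses. How much of this does \eqref{eq:goal} require?

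\subsection{Our Contribution}
We prove both forms of \eqref{eq:goal} in full, without using any result of \citet{SBC} or \citet{Cao}. Beyond elementary analysis, we take only one fact for granted: projecting onto a closed convex set does not increase the distance to any point of that set. Our contributions are the following.
\begin{itemize}
  \item We bound the target loss round by round with the potential $(D^2-\norm{\Wb_t-\Ub}^2)/(2\eta_t)$. Projection and learning-rate decreases both move it in the favorable direction, so neither leaves an error term. The two terms added to $F_T$ in \eqref{eq:goal} come from its range and its Lipschitz constant (Section~\ref{sec:gap}).
  \item We treat the convolutional Fenchel--Young loss with one elementary lemma. Its proof shows that two nonnegative functions vanish at the same point, and it needs no duality or envelope theorem (Section~\ref{sec:general}).
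  \item The same proof allows each summand of $P_T$ to be capped at $D/2$. We show that the capped bound can hold with equality and that monotonicity of the learning rate cannot be dropped (Section~\ref{sec:tight}).
\end{itemize}
The bound \eqref{eq:goal}, the algorithms, and the admissible learning rates are due to \citet{SBC}. Our contribution lies in the proof.

\subsection{Related Work}
\textbf{Online classification and structured prediction.}\quad
The idea of paying for the squared gradient in OGD with the difference between the surrogate and target losses is due to \citet{vdH}. \citet{SBTO} carried it over to structured prediction with a fixed comparator. The closest work is that of \citet{SBC}, and we know of no other proof of their two theorems.

\textbf{Potentials and moving comparators.}\quad
Squared distance is the classical potential for gradient methods; see \citet{BG} for an exposition. Keeping the iterates in a bounded set, so that a comparator move has a cost linear in its length, goes back to \citet{HW}. This idea also underlies the dynamic regret bounds of \citet{Zin} and \citet{HaW}. For binary classification, mistake bounds against moving comparators were obtained by \citet{KSW} and \citet{CCG}. Our potential is the classical one, subtracted from $D^2$ before it is divided by the learning rate. This shift takes over the role of summation by parts; it is an elementary device, and we claim no priority for it.

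\textbf{Fenchel--Young losses.}\quad
These losses were developed by \citet{BMN}. The convolutional variant and the optimization problem behind its decoder come from \citet{Cao}. The analysis of \citet[Appendix~F]{SBC} invokes Lemma~8, Corollary~11, and Lemma~12 of \citet{Cao}, the theorem of \citet{Dan}, and Proposition~3 of \citet{Blo}. The last of these expresses the quadratic growth of a strongly convex function around its minimizer. It is the only one that our argument needs, and we prove it in a line. We combine it with a step familiar from proofs of minimax theorems, namely moving an optimal mixed strategy slightly toward a pure one.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ and $\inpr{\cdot,\cdot}$ for the Euclidean norm and inner product; for matrices, these are the Frobenius ones. The conjugate of $f$ is $f^*(\thb)=\sup_{\mb}\{\inpr{\thb,\mb}-f(\mb)\}$. A function $f$ is $\lambda$-strongly convex on a convex set if
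\[
  f((1-s)\mb'+s\mb)\le(1-s)f(\mb')+sf(\mb)-\tfrac{\lambda}{2}s(1-s)\norm{\mb-\mb'}^2
\]
for all $\mb,\mb'$ in that set and all $s\in[0,1]$.

\subsection{Problem Setting}
\textbf{Losses.}\quad
The label set $\Ycal$ and the prediction set $\Yhat$ are finite. We are given a target loss $\ell\colon\Yhat\times\Ycal\to\R_{\ge0}$ and a surrogate loss $L\colon\R^d\times\Ycal\to\R_{\ge0}$ that is convex in its first argument. A decoder assigns to each score $\thb\in\R^d$ a distribution $\pib(\thb)$ on $\Yhat$.

\textbf{Protocol.}\quad
Estimators are matrices in a closed convex set $\Wcal$. In round $t$, the learner receives $\x_t$, forms $\thb_t=\Wb_t\x_t$, draws $\hat y_t\sim\pib(\thb_t)$, and observes $y_t$. We abbreviate
\[
  L_t(\Wb)=L(\Wb\x_t,y_t)
  \qquad\text{and}\qquad
  \bar\ell_t=\E_{\hat y\sim\pib(\thb_t)}[\ell(\hat y,y_t)].
\]
Our bounds hold for every realized sequence $(\x_t,y_t)_{t=1}^T$, so the environment may be adaptive. The standing assumptions are those of \citet{SBC}.

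\begin{assumption}\label{as:basic}
We have $\min_{\hat y}\ell(\hat y,y)=0$ for all $y\in\Ycal$ and $\norm{\x_t}\le1$ for all $t$. The diameter of $\Wcal$ is at most $D$.
\end{assumption}

For comparators $\Ub_1,\dots,\Ub_T\in\Wcal$, we state our results with the \emph{capped path length}
\[
  \bar P_T=\sum_{t=2}^T\min\{\norm{\Ub_t-\Ub_{t-1}},\,D/2\}.
\]
Since $\bar P_T\le P_T$, they imply the corresponding statements with $P_T$.

\subsection{Online Gradient Descent}
OGD starts at any $\Wb_1\in\Wcal$. Given a subgradient $\Gb_t\in\partial L_t(\Wb_t)$ and a learning rate $\eta_t>0$, it lets $\Wb_{t+1}$ be the Euclidean projection of $\Wb_t-\eta_t\Gb_t$ onto $\Wcal$. The basic property of projections (see, e.g., \citealp{BG}) gives
\begin{equation}\label{eq:proj}
  \norm{\Wb_{t+1}-\Ub}\le\norm{\Wb_t-\eta_t\Gb_t-\Ub}\qquad\text{for all }\Ub\in\Wcal.
\end{equation}

\section{``Small-Surrogate-Loss + Path-Length'' Bound via a Potential}\label{sec:gap}
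This section contains the entire online argument and applies it to decoders with a surrogate gap.

\subsection{A Potential for the Target Loss}
\begin{proposition}\label{prop:potential}
Suppose that OGD is run with $\eta_1\ge\dots\ge\eta_T\ge\eta>0$ and that
\begin{equation}\label{eq:step}
  \bar\ell_t+\frac{\eta_t}{2}\norm{\Gb_t}^2\le L_t(\Wb_t)\qquad\text{for }t=1,\dots,T.
\end{equation}
Then $\sum_{t=1}^T\bar\ell_t\le F_T+\frac D\eta\bigl(\frac D2+\bar P_T\bigr)$ for all $\Ub_1,\dots,\Ub_T\in\Wcal$.
\end{proposition}
\begin{proof}
Put $\eta_{T+1}=\eta_T$ and
\[
  \Phi_t(\Ub)=\frac{D^2-\norm{\Wb_t-\Ub}^2}{2\eta_t}.
\]
On $\Wcal$, this function takes values in $[0,D^2/(2\eta)]$. It is $(D/\eta)$-Lipschitz there, as its gradient is $(\Wb_t-\Ub)/\eta_t$. For every $\Ub\in\Wcal$, condition \eqref{eq:step} and convexity give
\begin{equation}\label{eq:round}
  \Phi_t(\Ub)+\bar\ell_t-L_t(\Ub)
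  \le\Phi_t(\Ub)+\inpr{\Gb_t,\Wb_t-\Ub}-\frac{\eta_t}{2}\norm{\Gb_t}^2
  =\frac{D^2-\norm{\Wb_t-\eta_t\Gb_t-\Ub}^2}{2\eta_t}
  \le\Phi_{t+1}(\Ub).
\end{equation}
In the last step, \eqref{eq:proj} raises the numerator to $D^2-\norm{\Wb_{t+1}-\Ub}^2\ge0$, and then $\eta_{t+1}\le\eta_t$ lowers the denominator. Taking $\Ub=\Ub_t$ and summing,
\[
  \sum_{t=1}^T\bar\ell_t-F_T
  \le\Phi_{T+1}(\Ub_T)-\Phi_1(\Ub_1)+\sum_{t=2}^T\bigl(\Phi_t(\Ub_{t-1})-\Phi_t(\Ub_t)\bigr)
  \le\frac{D^2}{2\eta}+\frac D\eta\bar P_T,
\]
because each term of the last sum is at most both $D^2/(2\eta)$ and $(D/\eta)\norm{\Ub_t-\Ub_{t-1}}$.
\end{proof}

The role of $D^2$ is as follows. The usual potential $\norm{\Wb_t-\Ub}^2/(2\eta_t)$ pays for losses by decreasing. A drop in $\eta_t$ increases it, and these increases must be collected and bounded separately. In contrast, $\Phi_t$ pays by increasing, and since it is nonnegative, a drop in $\eta_t$ only helps. The proposition also applies to any interval of rounds, because the starting point is arbitrary.

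\subsection{Surrogate Gap and Self-Bounding Property}
The first form of the theorem uses the following two conditions \citep[Assumptions~3.2 and~3.3]{SBC}.

\begin{assumption}[Surrogate gap]\label{as:gap}
For some $\alpha\in(0,1)$, the decoder satisfies $\E_{\hat y\sim\pib(\thb)}[\ell(\hat y,y)]\le(1-\alpha)L(\thb,y)$ for all $\thb\in\R^d$ and $y\in\Ycal$.
\end{assumption}

\begin{assumption}[Self-bounding]\label{as:self}
For some $M>0$, each $L_t$ has at each $\Wb\in\Wcal$ a subgradient $\Gb_t(\Wb)$ with $\norm{\Gb_t(\Wb)}^2\le2ML_t(\Wb)$.
\end{assumption}

\subsection{Main Result}
Here and below, a fraction with denominator $\norm{\Gb_t}^2=0$ is read as $+\infty$.

\begin{theorem}[cf.\ Theorem~3.4 of \citealp{SBC}]\label{thm:gap}
Let Assumptions~\ref{as:gap} and~\ref{as:self} hold, and let $\Gb_t=\Gb_t(\Wb_t)$. In every round, the range
\begin{equation}\label{eq:range}
  \frac\alpha M\le\eta_t\le\frac{2(L_t(\Wb_t)-\bar\ell_t)}{\norm{\Gb_t}^2}
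\end{equation}
is non-empty. OGD with any non-increasing learning rates in this range satisfies, for all $\Ub_1,\dots,\Ub_T\in\Wcal$,
\[
  \sum_{t=1}^T\bar\ell_t\le F_T+\frac{MD}{\alpha}\Bigl(\frac D2+\bar P_T\Bigr).
\]
\end{theorem}
\begin{proof}
The range contains $\alpha/M$, since $L_t(\Wb_t)-\bar\ell_t\ge\alpha L_t(\Wb_t)\ge\frac{\alpha}{2M}\norm{\Gb_t}^2$. Every $\eta_t$ in it satisfies \eqref{eq:step}, so Proposition~\ref{prop:potential} applies with $\eta=\alpha/M$.
\end{proof}

In particular, the theorem covers the Polyak-style rate of \citet{SBC}, which starts from $\eta_0\ge\alpha/M$ and sets $\eta_t$ to the smaller of $\eta_{t-1}$ and the upper end of \eqref{eq:range}.

\section{Addressing General Target Losses}\label{sec:general}
We now drop Assumptions~\ref{as:gap} and~\ref{as:self}. In view of Proposition~\ref{prop:potential}, what remains is to show that \eqref{eq:step} can be met with a learning rate bounded away from zero.

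\subsection{Convolutional Fenchel--Young Loss}
Fix a representation
\[
  \ell(\hat y,y)=\inpr{\rhb(y),\elr(\hat y)}+c(y)
\]
with $\rhb(y),\elr(\hat y)\in\R^d$. One always exists, as we may take the $\rhb(y)$ to be the standard basis vectors of $\R^{|\Ycal|}$. Let $\Ccal=\conv\{\rhb(y):y\in\Ycal\}$.

\begin{assumption}\label{as:omega}
The regularizer $\Omega$ is finite and $\lambda$-strongly convex on $\Ccal$ for some $\lambda>0$, and it equals $+\infty$ elsewhere.
\end{assumption}

Like \citet{SBC}, we regard $\Omega$ as lower semicontinuous; footnote~\ref{fn:lsc} shows that this is not needed.

\begin{definition}[\citealp{Cao}]\label{def:cfy}
Let $\tau(\mb)=-\min_{\hat y}\inpr{\mb,\elr(\hat y)}$ and $\Omega_\tau=\Omega+\tau$. The convolutional Fenchel--Young loss and its decoding distribution are
\[
  L(\thb,y)=\Omega_\tau^*(\thb)+\Omega_\tau(\rhb(y))-\inpr{\thb,\rhb(y)}
  \qquad\text{and}\qquad
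  \pib(\thb)\in\argmin_{\pib}\ \Omega^*\bigl(\thb+\E_{\hat y\sim\pib}[\elr(\hat y)]\bigr),
\]
where $\pib$ ranges over the distributions on $\Yhat$.
\end{definition}

A minimizer exists because $\Ccal$ is bounded, which makes $\Omega^*$ Lipschitz. Any minimizer may be used.

\subsection{Key Lemma}
\begin{lemma}\label{lem:key}
Under Assumption~\ref{as:omega}, the loss in Definition~\ref{def:cfy} is differentiable in $\thb$, and all $\thb\in\R^d$ and $y\in\Ycal$ satisfy
\[
  L(\thb,y)\ge\E_{\hat y\sim\pib(\thb)}[\ell(\hat y,y)]+\frac\lambda2\norm{\nabla L(\thb,y)}^2.
\]
\end{lemma}
\begin{proof}
Write $\rhb=\rhb(y)$ and $\nub=\E_{\hat y\sim\pib(\thb)}[\elr(\hat y)]$. For $\mb\in\Ccal$, let
\[
  q(\mb)=\Omega^*(\thb+\nub)+\Omega(\mb)-\inpr{\thb+\nub,\mb}
  \qquad\text{and}\qquad
  r(\mb)=\inpr{\nub,\mb}+\tau(\mb).
\]
Both are nonnegative by the definitions of $\Omega^*$ and $\tau$. We show that they have a common zero.

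The function $q$ attains its minimum $0$ at some $\mub\in\Ccal$.\footnote{\label{fn:lsc}Without lower semicontinuity, use compactness to choose $\mub_n\to\mub$ with $q(\mub_n)\to0$. The equality $q(\mub)=0$ is used only for \eqref{eq:growth} and for the lower bound in \eqref{eq:sandwich}. In both places, use $\mub_n$ and let $n\to\infty$, noting that $r$ is continuous.}
Strong convexity gives $0\le q((1-s)\mub+s\mb)\le sq(\mb)-\frac\lambda2s(1-s)\norm{\mb-\mub}^2$. Dividing by $s$ and letting $s\downarrow0$, we get, for all $\mb\in\Ccal$ and $\hb\in\R^d$,
\begin{equation}\label{eq:growth}
  q(\mb)\ge\frac\lambda2\norm{\mb-\mub}^2,
  \qquad\text{and hence}\qquad
  \inpr{\hb,\mb}-q(\mb)\le\inpr{\hb,\mub}+\frac{\norm{\hb}^2}{2\lambda}
\end{equation}
by completing the square. Now move a fraction $s$ of the mass of $\pib(\thb)$ to any prediction $\hat y$. This adds $\hb=s(\elr(\hat y)-\nub)$ to $\nub$, so the optimality of $\pib(\thb)$ and \eqref{eq:growth} give
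\[
  0\le\Omega^*(\thb+\nub+\hb)-\Omega^*(\thb+\nub)
  =\sup_{\mb\in\Ccal}\{\inpr{\hb,\mb}-q(\mb)\}
  \le s\inpr{\elr(\hat y)-\nub,\mub}+O(s^2).
\]
Thus $\inpr{\nub,\mub}\le\inpr{\elr(\hat y),\mub}$ for every $\hat y$, that is, $r(\mub)=0$.

Since $q+r$ differs from $\Omega_\tau-\inpr{\thb,\cdot}$ by a constant, the definition of $L$ reads
\[
  L(\thb+\hb,y)=q(\rhb)+r(\rhb)+\sup_{\mb\in\Ccal}\{\inpr{\hb,\mb-\rhb}-q(\mb)-r(\mb)\}
  \qquad\text{for all }\hb\in\R^d.
\]
Bound the supremum from below by taking $\mb=\mub$, and from above by using $r\ge0$ and \eqref{eq:growth}. This yields
\begin{equation}\label{eq:sandwich}
  0\le L(\thb+\hb,y)-q(\rhb)-r(\rhb)-\inpr{\hb,\mub-\rhb}\le\frac{\norm{\hb}^2}{2\lambda}.
\end{equation}
Therefore $L(\thb,y)=q(\rhb)+r(\rhb)$, and $\nabla L(\thb,y)$ exists and equals $\mub-\rhb$. Finally, $q(\rhb)\ge\frac\lambda2\norm{\mub-\rhb}^2$ by \eqref{eq:growth}, and $r(\rhb)=\E_{\hat y\sim\pib(\thb)}[\ell(\hat y,y)]-\min_{\hat y}\ell(\hat y,y)$, where the minimum is $0$ by Assumption~\ref{as:basic}.
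\end{proof}

The point $\mub$ can be viewed as the learner's estimate of the mean label encoding, and $r(\mb)$ is the excess target risk of the decoder when the true mean is $\mb$. The equality $r(\mub)=0$ thus says that the decoder acts optimally for its own estimate.

\subsection{Main Result}
\begin{theorem}[cf.\ Theorem~4.5 of \citealp{SBC}]\label{thm:general}
Let Assumption~\ref{as:omega} hold, use the loss and decoder of Definition~\ref{def:cfy}, and let $\Gb_t=\nabla L_t(\Wb_t)$. In every round, the range
\begin{equation}\label{eq:range2}
  \lambda\le\eta_t\le\frac{2(L_t(\Wb_t)-\bar\ell_t)}{\norm{\Gb_t}^2}
\end{equation}
is non-empty. OGD with any non-increasing learning rates in this range satisfies, for all $\Ub_1,\dots,\Ub_T\in\Wcal$,
\[
  \sum_{t=1}^T\bar\ell_t\le F_T+\frac{D}{\lambda}\Bigl(\frac D2+\bar P_T\Bigr).
\]
\end{theorem}
\begin{proof}
We have $\Gb_t=\nabla L(\thb_t,y_t)\x_t^\top$ and $\norm{\x_t}\le1$, so Lemma~\ref{lem:key} gives $L_t(\Wb_t)-\bar\ell_t\ge\frac\lambda2\norm{\Gb_t}^2$. Hence the range contains $\lambda$. Every $\eta_t$ in it satisfies \eqref{eq:step}, so Proposition~\ref{prop:potential} applies with $\eta=\lambda$.
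\end{proof}

We can now say precisely where the saving comes from. The original proof obtains the value of the loss from infimal-convolution duality. It obtains the gradient separately, from a differentiability result, an envelope theorem, and Danskin's theorem. Here the common zero of $q$ and $r$ is found first, and \eqref{eq:sandwich} then gives the value, the differentiability, and the gradient together. Lemmas~4.3 and~4.4 of \citet{SBC} come out as by-products: they are the identity $L(\thb,y)=q(\rhb)+r(\rhb)$ and the bound on $q(\rhb)$ at the end of the proof of Lemma~\ref{lem:key}.

\section{Tightness}\label{sec:tight}
We show that the short argument loses nothing in the worst case and that its one use of monotonicity is necessary.

\begin{proposition}\label{prop:tight}
The following hold for binary classification with the 0-1 loss.
\begin{enumerate}
  \item[(i)] For all integers $n,k\ge1$, there is an instance with $\lambda=1/n$, $D=1$, and $\bar P_T=(k-1)/2$ on which the bound of Theorem~\ref{thm:general} is an equality.
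  \item[(ii)] If the learning rates in Theorem~\ref{thm:gap} need only satisfy \eqref{eq:range}, then $\sum_t\bar\ell_t-F_T$ can grow linearly in $T$ while $P_T=0$.
\end{enumerate}
\end{proposition}

Both examples are one-dimensional and are given in Appendix~\ref{app:tight}. They concern OGD only. For a lower bound against all learners, up to constant factors, see \citet[Theorem~5.1]{SBC}.

\section{Conclusion}
We have derived both ``small-surrogate-loss + path-length'' theorems of \citet{SBC} from two inequalities. The per-round inequality \eqref{eq:round} handles the moving comparator and the changing learning rate. The two-sided estimate \eqref{eq:sandwich} supplies what is needed about the convolutional Fenchel--Young loss.

Our proof shares the limitations of the original results: it needs full-information feedback and a bounded domain. The second is built into the potential, whose sign depends on it. Finding an equally short argument for unbounded domains is a natural next step.

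\appendix
\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
In both examples, $\Ycal=\Yhat=\{-1,+1\}$, $\ell(\hat y,y)=(1-\hat yy)/2$, $d=1$, $x_t=1$, $\Wcal=[-\frac12,\frac12]$, and $D=1$.

\begin{proof}[Proof of (i)]
Take $\rho(y)=y$, $\ell^\rho(\hat y)=-\hat y/2$, $c\equiv\frac12$, and $\Omega(m)=\lambda m^2/2$ on $[-1,1]$ with $\lambda=1/n$. Then $\tau(m)=|m|/2$. For $\theta\in\Wcal$ we have $\Omega_\tau^*(\theta)=0$, so $L(\theta,y)=\frac{1+\lambda}{2}-y\theta$, with derivative $-y$. The unique minimizer of $\Omega^*$ is $0$, so the decoder has $\E[\hat y]=2\theta$, and $\bar\ell_t=\frac12-y_tW_t$. Hence \eqref{eq:range2} forces $\eta_t=\lambda$.

Start at $W_1=-\frac12$ and present $k$ blocks of $n$ equal labels, with alternating signs beginning with $+1$. Let $U_t=y_t/2$, so that $\bar P_T=(k-1)/2$. During each block, the iterate crosses $\Wcal$ in $n$ equal steps. The learner pays $\sum_{j=0}^{n-1}(1-j/n)=(n+1)/2$, and the comparator pays $n\lambda/2=1/2$. Thus
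\[
  \sum_{t=1}^T\bar\ell_t=\frac{k(n+1)}{2}=\frac k2+n\Bigl(\frac12+\frac{k-1}{2}\Bigr)=F_T+\frac D\lambda\Bigl(\frac D2+\bar P_T\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Take $L(\theta,y)=\max\{0,1-y\theta\}$, and decode so that $\E[\hat y]$ is the projection of $\theta$ onto $[-1,1]$. Assumption~\ref{as:gap} holds with $\alpha=\frac12$. On $\Wcal$ we have $L_t\ge\frac12$ and $G_t=-y_t$, so Assumption~\ref{as:self} holds with $M=8$. Moreover, $\bar\ell_t=(1-y_tW_t)/2$, and \eqref{eq:range} becomes $\frac1{16}\le\eta_t\le1-y_tW_t$.

Start at $W_1=\frac12$. Eight rounds with label $-1$ and rate $\frac1{16}$ bring the iterate to $0$. One round with label $+1$ and rate $\frac12$ returns it to $\frac12$. Over this cycle, the learner pays $\sum_{j=1}^8\frac12(1+\frac j{16})+\frac12=\frac{45}{8}$, whereas the fixed comparator $U=-\frac12$ pays $8\cdot\frac12+\frac32=\frac{44}{8}$. Repeating the cycle gives $\sum_{t=1}^T\bar\ell_t-F_T=T/72$ whenever $9$ divides $T$.
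\end{proof}

\end{document}
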